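# Teaching a Greedy Ad Hoc Teammate on a Curved Set of Arms: Fourth-Root Regret without Communication

Claude

*Autonomous unpublished manuscript*

**Abstract**

A knowledgeable agent may have to work beside a legacy teammate that it can neither reprogram nor talk to. Stone, Kaminka, Kraus, Rosenschein and Agmon modeled this situation as a bandit in which a teacher gives up payoff to show samples to a greedy learner. We determine the optimal order of the team's regret when the shared arms form a smooth, positively curved convex body, payoffs are linear with Gaussian noise, and the learner acts greedily on its least-squares estimate. For a teacher that knows the payoff parameter and the learner's state, the optimal expected regret over $T$ rounds is $\Theta(T^{1/4})$ for almost every initial estimate.

On the unit ball of $\mathbb R^d$, with a learner that has tried each coordinate arm once and with the best mean payoffs held fixed, the optimal regret is $\Theta(\sqrt d\,T^{1/4})$ once $T$ exceeds a constant multiple of $d^2$. This is the square root of the usual linear bandit rate. In that setting, a teacher with no better arm of its own attains the rate by a mirroring rule that never looks at a payoff, and its total loss over an infinite horizon is almost surely finite. By contrast, a learner that guarantees itself $O(\sqrt T)$ regret beside every teammate, at all nearby parameters, cannot be taught to beat $\sqrt T$.

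*Keywords:* ad hoc teamwork, multiagent systems, machine teaching, linear bandits, martingales

## 1. Introduction

Suppose that two drilling robots share a work site. The older one fits a linear model to all the yields it has seen and drills with the settings that look best. The newer one carries a survey and knows the true model. The robots have no common protocol, so the newer one can influence its partner only by drilling where the partner can watch. It cannot choose the yield of a demonstration or hide an unlucky one, and each demonstration takes time from its own work. How much is its knowledge worth to the team?

A natural guess is that it is worth little. After $n$ noisy demonstrations, a least-squares estimate typically errs by $n^{-1/2}$. On a curved set of actions such an error costs about $1/n$ per round. Balancing $n$ against $T/n$ gives regret $\sqrt T$, which an agent with no knowledge can also achieve.

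This article shows that the guess is wrong. For linear Gaussian payoffs and a greedy least-squares learner, the right order is $T^{1/4}$. The teacher chooses the size and direction of its demonstrations so that their noise cancels the noise already in the learner's data. We prove three main results.

1) *Equal abilities.* On the unit ball, with a learner that has tried each coordinate arm once, a teacher with the same arms needs to know only which arm is best. A mirroring rule has expected regret $O(\sqrt d\,T^{1/4}+d)$ at every horizon.

2) *Differing abilities.* If the teacher has a better private arm, every demonstration has a fixed cost. A teacher that knows the parameter and the learner's state still achieves $O(T^{1/4})$, on every smooth, positively curved body and from every initial state.

3) *Optimality.* Outside a null set of initial estimates, no teacher improves on $T^{1/4}$ by more than a constant factor.

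Section 2 presents the model and the two teaching policies. Section 3 gives the lower bound and treats teammates that explore on their own. Section 4 discusses earlier work, and Section 5 concludes. The longer proofs appear in the appendices.

### 1.1. Problem Scope and Motivation

We retain the main assumptions of the cooperative bandit of Stone et al. [1]. The agents alternate and share all payoffs, outcomes are public, and the learner's greedy behavior is fixed and known. The teacher knows the payoff distributions and may have an additional arm.

The algorithm of [1] is exponential in the number of arms, and for Gaussian payoffs it gives a closed-form decision only in the final round. That article asks for principled long-horizon strategies and raises the case of teammates that explore independently. We study these questions for a continuum of linearly related arms. Least squares is then the counterpart of the sample average, to which it reduces when the arms are orthonormal.

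With finitely many arms, a sufficiently good estimate already identifies the best one. On a curved set, every error of direction is costly. This setting therefore measures how precisely knowledge can be transferred through actions alone. Our results concern the order of regret, and we do not compute an exactly optimal policy for the finite-armed model.

## 2. Teaching a Greedy Teammate: Sequential Scenarios with a Continuum of Arms

### 2.1. Formalism

The shared arms form a compact convex set $\mathcal X\subset\mathbb R^d$, with $d\ge2$. We assume that $\mathcal X$ is *curved*: the origin is an interior point, and the boundary is $C^3$ with everywhere positive Gaussian curvature. For $v\ne0$, let $x(v)$ be the unique maximizer of $\langle v,x\rangle$ over $\mathcal X$. Let $x(0)$ be a fixed boundary point.

Pulling $x$ pays $\langle\theta,x\rangle+\eta$, where $\theta\ne0$ and the noises $\eta$ are independent standard normals. The best shared arm is $x^\circ=x(\theta)$, with mean $\mu>0$. The teacher also has a private arm, $\mathrm{Arm}_*$, with mean $\mu_*\ge\mu$. The learner ignores pulls of that arm.

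The learner holds an estimate $\hat\theta$ and a positive definite matrix $V$, initially $\hat\theta_0$ and $V_0$. Whenever either agent pulls $x\in\mathcal X$, it makes the least-squares update
$$V'=V+xx^\top,\qquad V'\hat\theta'=V\hat\theta+x(\langle\theta,x\rangle+\eta).$$
In each round the learner pulls $x(\hat\theta)$, and then the teacher pulls any arm. The teacher knows $\theta$, the learner's initial state, the history and the horizon $T$.

The *loss* $\mathcal L_T$ is $T(\mu+\mu_*)$ minus the sum of the means of all arms pulled. Each round contributes a bounded, nonnegative amount to it. The *regret* is $R_T=\mathbb E\mathcal L_T$, and $R_T^*$ is its infimum over teacher policies.

On the unit ball, we call the learner *fresh* if its initial state comes from one pull of each coordinate arm. Then $V_0=I$ and $\hat\theta_0\sim N(\theta,I)$, and expectations include this randomness.

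**Theorem 2.1.** *Let $\mathcal X$ be curved, $\theta\ne0$ and $\mu_*\ge\mu$.*

*(a) From every initial state, $R_T^*=O(T^{1/4})$. If $V_0(\hat\theta_0-\theta)$ is not a multiple of $x^\circ$, then $R_T^*=\Theta(T^{1/4})$.*

*(b) For a fresh learner on the unit ball, there are $c,C>0$, depending only on $\mu$ and $\mu_*$, such that*
$$c\sqrt d\,T^{1/4}\le R_T^*\le C\sqrt d\,T^{1/4}\qquad\text{whenever }T\ge Cd^2.$$

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

**Coordinates.** An invertible linear map of the arms, with its inverse transpose applied to the parameters, leaves the interaction unchanged. We may therefore write $x=(\alpha,\delta)\in\mathbb R\times\mathbb R^{d-1}$ so that $x^\circ=(1,0)$, $\theta=(\mu,0)$, and the boundary near $x^\circ$ is
$$\alpha=1-|\delta|^2/2+O(|\delta|^3).$$
For the unit ball a rotation suffices. Fix $\rho\le1\le D$ such that $\mathcal X$ lies between the centered balls of radii $\rho$ and $D$. We use three geometric facts.

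- **(G1)** Every arm satisfies $|\delta|^2\le C(1-\alpha)$.
- **(G2)** If $v_1\in[\mu/4,2\mu]$ and $|e|\le c$, then $x((v_1,e))=(1,e/v_1)+O(|e|^2)$.
- **(G3)** If $v=(v_1,e)\ne0$ and $v_1\ge-c|e|$, then $x(v)$ has $|\delta|\ge c|e|/|v|$.

The boundary expansion and compactness give (G1). Fact (G2) holds because the outer normal near $x^\circ$ is $(1,\delta+O(|\delta|^2))$. For (G3), the $\delta$-component of $x(v)$ vanishes only on the ray through $(1,0)$ and on one ray with $v_1<0$. A small $c$ excludes the second ray, and (G2) and compactness finish the argument. On the unit ball, none of these constants depends on $d$.

**The learner's state.** Put $W=V(\hat\theta-\theta)$ and write
$$W=\begin{pmatrix}w\\M\end{pmatrix},\qquad V=\begin{pmatrix}n&A^\top\\A&G\end{pmatrix}.$$
A pull of $(\alpha,\delta)$ adds $\alpha\eta$, $\delta\eta$, $\alpha^2$, $\alpha\delta$ and $\delta\delta^\top$ to $w$, $M$, $n$, $A$ and $G$, respectively. In particular, $w$ and $M$ are martingales. Define
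$$b=w/n,\qquad a=A/n,\qquad S=M-bA,\qquad\Lambda=G-AA^\top/n.$$
Block elimination and positive definiteness give
$$\hat\theta=(\mu+b-a\cdot e,\ e),\qquad e=\Lambda^{-1}S,\qquad |A|^2\le n\|G\|.\tag{1}$$
Also $\hat\theta=(\mu+b,0)+V^{-1}(0,S)$. By (G2), whenever $|b|\le\mu/2$ and $|S|\le c\lambda_{\min}(V)$, the learner's next arm satisfies
$$\alpha\ge\tfrac12,\qquad|\delta|\le C|S|/\lambda_{\min}(V),\qquad1-\alpha\le|\delta|^2.\tag{2}$$

Thus if $M=A=0$ and $b$ is small, the learner pulls exactly the best arm. The teacher controls $A$ directly. It can affect $M$ only by choosing the size and direction of a fair random step.

### 2.2. Two Facts about Gaussian Steps

Let $F(M)=|M|+|M|^{1/2}$, which is a subadditive function. The first lemma shows that a small fair step along $M$ lowers $F$ on average.

**Lemma 2.2.** *Let $r=|M|>0$, $u\ge0$ and $\eta\sim N(0,1)$. Let $\xi$ be a random vector with $\mathbb E\xi=\mathbb E[\eta\xi]=0$ and $\mathbb E|\xi|^3\le(\gamma r)^3$, where $\gamma\le1$. For an absolute constant $C$,*
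$$\mathbb EF(M+u\eta M/r+\xi)\le F(M)-\tfrac18u^2r^{-3/2}+CF(M)\left(u^3/r^3+\gamma^2\right).$$

*Proof.* The Hessian of $F$ at $M$ has norm at most $F(M)/r^2$, and its eigenvalue in direction $M$ is $-r^{-3/2}/4$. The second-order expansion with increment $\Delta$ has error at most $CF(M)|\Delta|^3/r^3$. For $|\Delta|\le r/2$ this is Taylor's theorem. For larger $\Delta$, both $F(M+\Delta)$ and every term of the expansion obey that bound. Take expectations, noting that the linear and mixed terms vanish. $\square$

The second lemma is a version of Burkholder's weak-type inequality [16].

**Lemma 2.3.** *Let $Y$ be a real martingale with a deterministic start and conditionally Gaussian increments of bounded variance. Let $\langle Y\rangle$ be the sum of the conditional variances. If $\sup_s\mathbb E|Y_s|\le m$, then $\mathbb P(\langle Y\rangle_\infty\ge q)\le2m/\sqrt q$ for all $q>0$.*

*Proof.* We may assume that $|Y_0|<\sqrt q$ and, by a limiting argument, that the horizon is finite. Interpolate each increment by Brownian motion, and stop when $|Y|$ reaches $\sqrt q$. This happens with probability at most $m/\sqrt q$. The stopped process satisfies $\mathbb E\langle Y\rangle\le\mathbb EY^2\le m\sqrt q$. Markov's inequality contributes the other $m/\sqrt q$. $\square$

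### 2.3. Equal Abilities: The Teacher Should Mirror the Learner

Let $\mathcal X$ be the unit ball. When the learner pulls $(\alpha,\delta)$, the *mirror rule* responds with
$$\operatorname{sign}(\alpha)\,(\alpha,-\delta)\quad\text{if }|\alpha|\ge|\delta|,\qquad\qquad(|\delta|,-\alpha\delta/|\delta|)\quad\text{otherwise}.$$
When the learner is within $45^\circ$ of the best arm, this is its reflection about that arm. The rule uses only $x^\circ$ and the learner's latest action.

**Theorem 2.4.** *Let the learner be fresh on the unit ball, and let $\mu_*=\mu$. Under the mirror rule, for all $T$ and $q>0$,*
$$R_T\le C(\sqrt d\,T^{1/4}+d),\qquad\mathbb P(\mathcal L_\infty>q)\le C\sqrt{d/q},$$
*where $C$ depends only on $\mu$. In particular, $\mathcal L_\infty$ is almost surely finite.*

*Proof.* The teacher cancels the learner's contribution to $A$, so $A=0$ between rounds. By induction, $M$ and all the $\delta$'s stay on the line through $M_0$, and $G$ acts on that line as a scalar $\lambda$, initially $1$. Hence $\hat\theta=(\mu+b,M/\lambda)$ between rounds. If the learner pulls $(\alpha,\delta)$, the round increases $\lambda$ by
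$$u^2=\min(2|\delta|^2,1).$$
It increases $n$ by $2-u^2\ge1$, and it moves $M$ along its line by a Gaussian step of variance $u^2$.

Call a round *bad* if it begins with $b<-\mu/2$, and *good* otherwise. Given $M_0$, the process $\exp(-\mu w/2-\mu^2n/8)$ is a martingale of mean one. Round $t$ is therefore bad with probability at most $\exp(-\mu^2t/8)$. So the number $J$ of bad rounds has $\mathbb E[J\mid M_0]\le C$.

In a good round, with $r=|M|$, we have $\alpha>0$ and $u\le\min(1,Cr/\lambda)$. The round loses at most $2\mu(1-\alpha)\le2\mu u^2$. Consequently
$$\mathcal L_T\le2\mu(\lambda_T-1)+4\mu J.\tag{3}$$

Since $u/\sqrt r\le\sqrt{u/r}$, Lemma 2.2 bounds the drift of $F(M)$ in a good round by
$$u^2r^{-3/2}\left(-\tfrac18+C\sqrt{u/r}+Cu/r\right).$$
This is nonpositive once $\lambda$ exceeds a constant $\bar\lambda$. Stopped when $\lambda$ first exceeds $\bar\lambda$, the martingale $M$ has conditional second moment at most $|M_0|^2+\bar\lambda$. A bad round raises $\mathbb EF$ by at most $2$. Therefore
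$$\sup_t\mathbb E\big[|M_t|\ \big|\ M_0\big]\le C(1+|M_0|).$$
Apply Lemma 2.3 and average over $M_0$ to get $\mathbb P(\lambda_\infty-1\ge q)\le C\sqrt{d/q}$. With (3), this proves the tail bound.

For the expectation, stop at the first time $\sigma$ with $\lambda_\sigma\ge\sqrt T$, or at $T$ if that comes first. Integrating the tail bound gives
$$\mathbb E|M_\sigma|^2\le d+\mathbb E\min(\lambda_\infty-1,\sqrt T)\le d+C\sqrt d\,T^{1/4}.$$
After $\sigma$, a good round multiplies $|M|^2$ by at most $1+C/T$ in conditional expectation, and a bad round adds at most $1$. Thus $\mathbb E(\lambda_T-1)\le\mathbb E|M_T|^2\le C(d+\sqrt d\,T^{1/4})$, and (3) completes the proof. $\square$

### 2.4. Differing Abilities: The Teacher Should Steer and Then Leave

When $\mu_*>\mu$, mirroring forever has linear regret. The teacher must instead bring $M$ and $A$ close to zero and then return to $\mathrm{Arm}_*$. We now allow any curved $\mathcal X$ and any initial state.

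#### 2.4.1. Algorithm

The teacher uses three kinds of demonstration.

- A *sweep* takes $d$ rounds and pulls $\rho$ times each coordinate vector in order.
- A *balance* pulls $\frac\rho2(1,-v)$, where $v$ is the point of the unit ball nearest to $4A/\rho^2$. It reduces $|A|$ by $\min(|A|,\rho^2/4)$.
- A *push* pulls $(0,\kappa M/\max(1,|M|))$, using the value of $M$ at the start of the round.

The constants $\kappa\le\rho$ and $b_*\le\min(1,\mu/2)$ will be small, while $h_*$ and $K_*$ will be large. Put
$$h_0=h_*+|W_0|,\qquad\varepsilon=\exp(-T^{1/5}).$$
At *level* $h$, a state is *safe* if $|M|\le h$ and $|b|\le b_*$.

**Algorithm 1** SteerAndLeave

1. Set $h=h_0$.
2. If $h\ge T^{1/4}$, go to line 8.
3. Perform $\lceil h^{3/2}\rceil$ sweeps.
4. While $A\ne0$, balance.
5. If $|M|\le\varepsilon$ and at least $T^{1/5}$ rounds have passed, *release* the learner and pull $\mathrm{Arm}_*$ forever.
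6. Play a *block*: push in one round and balance in the next. Go to line 5.
7. Double $h$ and go to line 2.
8. *Fall back*: if $t$ rounds have passed, perform $\ell=\lceil K_*(\sqrt T+t+|W|^2)\rceil$ sweeps and then pull $\mathrm{Arm}_*$ forever.

The teacher tests safety after line 3 and after every round of lines 4 and 6. When a test fails, it jumps to line 7.

#### 2.4.2. Algorithm analysis

**Theorem 2.5.** *For suitable constants, Algorithm 1 satisfies*
$$R_T\le C\left((1+|W_0|)T^{1/4}+|W_0|^2\right),$$
*where $C$ depends only on $\mathcal X$, $\theta$, $\mu_*$ and $V_0$.*

*Proof.* We may assume that $T$ exceeds a large constant. Let the algorithm continue past round $T$ if necessary, and let $\tau$ be the number of rounds before release or fallback.

**Step 1: Safe rounds.** After line 3, $\lambda_{\min}(V)\ge\rho^2h^{3/2}$. We claim that in every round of lines 4 and 6, the learner's arm satisfies
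$$\alpha\ge\tfrac12,\qquad|\alpha\delta|\le\rho^2/8,\qquad|\delta|\le Ch^{-3/2}(|M|+|A|).\tag{4}$$

Suppose that this has held so far. Then each round of line 4 has reduced $|A|$ by at least $\rho^2/8$ or brought it to zero. Each block has kept $|A|\le\rho^2/4$ and, if completed, has restored $A=0$. The sweeps at all levels so far have taken $O(h^{3/2})$ rounds. Hence $|A|\le C_1h^{3/2}$, with $C_1$ independent of $b_*$ and $h_*$. In a safe state,
$$|S|/\lambda_{\min}(V)\le(h^{-1/2}+b_*C_1)/\rho^2.$$
For small $b_*$ and large $h_*$, (2) gives (4) in the next round.

It follows that lines 3 and 4 together last at most $Ch^{3/2}$ rounds. Also $n\ge ct$ after any $t\le\tau$ rounds.

**Step 2: One block.** A block starts with $A=0$ and $r=|M|\le h$. If $r=0$, it leaves $M$ unchanged. Otherwise it changes $M$ by
$$\Delta=u\eta M/r+\xi,\qquad u=\kappa\min(r,1),\qquad\xi=\delta_1\eta_1+\delta_2\eta_2+\delta_3\eta_3.$$
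Here $\delta_1,\delta_2$ belong to the learner's two pulls and $\delta_3$ to the balance. If the block is interrupted, set $\delta_2=\delta_3=0$. By (4),
$$|\delta_1|\le Ch^{-3/2}r,\qquad|\delta_2|+|\delta_3|\le Ch^{-3/2}r(1+|\eta_1|+|\eta|).$$
Thus $\mathbb E|\xi|^4\le(\gamma r)^4$ with $\gamma=Ch^{-3/2}$. Martingale increments are centered and orthogonal, so Lemma 2.2 applies.

Let $g(r)=\min(r^{1/2},r^{-3/2})$. For $r\le h$,
$$u^2r^{-3/2}=\kappa^2g(r),\qquad F(M)u^3/r^3\le2\kappa^3g(r),\qquad F(M)\le2h^{5/2}g(r).$$
Choosing $\kappa$ small and then $h_*$ large yields
$$\mathbb EF(M+\Delta)\le F(M)-\kappa^2g(r)/16.\tag{5}$$

**Step 3: The length of a level.** Condition on the start of the first block at level $h$. By (5), $\mathbb E\sum g(r)\le Ch$, where the sum runs over the blocks of this level. Each block has
$$\mathbb E|\Delta|^4\le C\min(r,1)^4\le Ch^{3/2}g(r).$$
Hence $\mathbb E\sup|\Delta|^2\le(\mathbb E\sum|\Delta|^4)^{1/2}\le Ch^{5/4}$. Since blocks start with $r\le h$, the martingale $M$ stopped at the end of the level has second moment at most $Ch^2$. We count three kinds of block.

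- A block with $r\ge1$ increases $|M|^2$ by at least $\kappa^2$ in expectation. The expected number of these is at most $Ch^2$.
- For $\varepsilon<r<1$, (5) contracts $F$ by a fixed factor. By Jensen's inequality, $\log(1+F/\sqrt\varepsilon)$ falls by a constant in expectation on these blocks and does not rise in expectation on any other. It starts below $CT^{1/5}$, so the expected number of these blocks is at most $CT^{1/5}$.
- Blocks with $r\le\varepsilon$ start only before $T^{1/5}$ rounds have passed.

Given that it is reached, level $h$ therefore lasts at most $C(h^2+T^{1/5})$ rounds in expectation.

**Step 4: High levels are rare.** Let $p_k$ be the probability that $h$ takes the value $h_k=2^kh_0$. Let $f_k$ be the expectation of $F(M)$ at that moment, counted as zero if it never comes.

During lines 3 and 4, the displacement of $M$ has second moment at most $Ch_k^{3/2}$. Subadditivity of $F$ and (5) give
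$$f_{k+1}\le f_k+Ch_k^{3/4}p_k.$$
A failed test requires either $|M|>h_k$, or $|w|>b_*n$ at a time when $n\ge\rho^2h_k^{3/2}$. Apply the maximal inequality to the martingales $\exp(\pm b_*w-b_*^2n/2)$. Since $|w_0|\le h_k$,
$$p_{k+1}\le\frac{f_{k+1}}{h_k}+2\exp\left(b_*h_k-\tfrac12b_*^2\rho^2h_k^{3/2}\right)\le\frac{f_{k+1}+C}{h_k}.$$
Consequently $f_{k+1}+1\le(f_k+1)(1+Ch_k^{-1/4})$ for $k\ge1$. The product of these factors is bounded, and $f_1\le Ch_0$. Thus $p_k\le Ch_0/h_k$, and
$$\mathbb E\tau\le C\sum_{h_k<T^{1/4}}p_k(h_k^2+T^{1/5})\le Ch_0T^{1/4},\qquad\mathbb P(\text{fallback})\le Ch_0T^{-1/4}.\tag{6}$$

**Step 5: After steering.** Appendix A proves that the expected loss after release is at most $C$ (Lemma A.1). It also proves that the conditional expected loss from the start of fallback is at most $C\ell$ (Lemma A.2). Hence
$$R_T\le C\left(1+\mathbb E\tau+\sqrt T\,\mathbb P(\text{fallback})+\mathbb E|W_\tau|^2\right).$$
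Since $\mathbb E|W_\tau|^2\le|W_0|^2+C\mathbb E\tau$, the theorem follows from (6). $\square$

## 3. The Limits of Teaching: Greedy and Exploring Teammates

### 3.1. No Teacher Beats the Fourth Root

**Theorem 3.1.** *Suppose that $m=|M_0|>0$ and that $\|V_0\|$, $|w_0|$ and $1/m$ are at most $\Gamma$. Every teacher policy satisfies*
$$R_T\ge c\,mT^{1/4}-Cm^2.$$
*The constants depend only on $\mathcal X$, $\theta$ and $\Gamma$. On the unit ball they depend only on $\mu$ and $\Gamma$.*

*Proof sketch.* By (G1), the regret controls the growth of $\mathbb E|M|^2$. We reweight histories in favor of large $|M|$, and show that under the new law $|M|$ reaches order $T^{1/4}$ with probability at least one half.

The obstacle is that the learner responds to $S=M-aw$ rather than to $M$. A teacher might keep $S$ small by matching $M$ with $aw$. This fails whenever $w$ changes sign, because $S$ and $M$ then nearly agree. Long stretches without a sign change are rare, and the reweighting can favor them only if $|M|$ grows quickly. In both cases $|M|$ becomes large. The full proof is in Appendix B. $\square$

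*Proof of Theorem 2.1.* The condition in (a) says that $M_0\ne0$, so (a) follows from Theorems 2.5 and 3.1.

For the upper bound in (b), the teacher confines its pulls to the plane spanned by $\theta$ and $\hat\theta_0$. Since $V_0=I$, the learner almost surely stays in that plane too. Apply Theorem 2.5 to the unit disc of this plane, and use $\mathbb E|W_0|^2=d$.

For the lower bound, the event $\{|w_0|\le1,\ \sqrt d/4\le|M_0|\le2\sqrt d\}$ has probability bounded below uniformly in $d\ge2$. On this event apply Theorem 3.1 with $\Gamma=3$. For $T\ge Cd^2$, its negative term is at most half of its positive term. $\square$

### 3.2. Teammates That Explore Independently

One might expect a more capable learner to make a better teammate. A standard two-point argument, of the kind used for regret trade-offs in [14, 15], shows that a robust guarantee prevents fast teaching.

**Proposition 3.2.** *On the unit ball, start from one pull of each coordinate arm and fix arbitrary policies for both agents. Let $R$ be the team's regret at $\theta$. There is a $\theta'$ with $|\theta'-\theta|\le|\theta|$ at which, under the same two policies, the learner's own regret $R'$ satisfies*
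$$(1+R)(R'+2R)\ge cT,$$
*where $c$ depends only on $\mu$.*

*Proof.* Take $\theta'=(\mu,\mu\varphi v)$ with $|v|=1$ and $0<\varphi\le1$, leaving $\mathrm{Arm}_*$ unchanged. By the chain rule and (G1), the relative entropy of the history under $\theta$ with respect to $\theta'$ is
$$\tfrac12\mu^2\varphi^2\left(1+\mathbb E_\theta\sum(v\cdot\delta)^2\right)\le C\varphi^2(1+R).$$
Choose $\varphi^2=c/(1+R)$ so that, by Pinsker's inequality, the total variation distance is at most $1/4$.

Let $X$ be the sum of $|x-x^\circ|^2$ over the learner's pulls. Then $\mathbb E_\theta X\le2R/\mu$. So $X\le8R/\mu$ has probability at least $3/4$ under $\theta$ and at least $1/2$ under $\theta'$. The learner's loss at $\theta'$ is at least
$$\frac\mu2\sum|x-x(\theta')|^2\ge cT\varphi^2-\frac\mu2X.$$
Thus $R'\ge cT/(1+R)-2R$. $\square$

Suppose that a learner guarantees $R'=O(\sqrt T)$ at all these parameters beside every teammate. The proposition then gives $R=\Omega(\sqrt T)$ for every teacher. It also shows that the teacher's knowledge is necessary, since no single pair of policies has regret $o(\sqrt T)$ uniformly over these parameters.

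### 3.3. Summary of Results

| Learner | Setting | Result |
|---|---|---|
| Greedy, almost any initial estimate | Any curved body, $\mu_*\ge\mu$ | $R_T^*=\Theta(T^{1/4})$ |
| Greedy and fresh | Unit ball, $\mu_*\ge\mu$, $T\ge Cd^2$ | $R_T^*=\Theta(\sqrt d\,T^{1/4})$ |
| Greedy and fresh | Unit ball, $\mu_*=\mu$ | Mirroring attains that rate, with almost surely finite loss |
| $O(\sqrt T)$ regret near $\theta$ beside every teammate | Unit ball | Every teacher has regret $\Omega(\sqrt T)$ |

## 4. Related Work

### 4.1. Teaching by Acting

The teacher–learner bandit is due to Stone and Kraus [2] and Stone et al. [1]. Barrett and Stone [3] extended it to discounted payoffs. Brafman and Tennenholtz [4] studied the teaching of reinforcement learners in matrix games, and Chan et al. [5] studied a robot that assists a person who is still learning. These works consider finite action sets.

The closest earlier idea is that of Walsh and Goschin [6]. Their teacher sees noisy outcomes and stops sampling when the empirical mean is accurate. They use first-passage times to obtain an expected $O(1/\epsilon)$ samples for accuracy $\epsilon$, in place of order $1/\epsilon^2$. Our square-root saving has the same first-passage origin. In our problem, however, the teacher cannot close the data set, because the learner keeps sampling. The error is also a vector, and we prove a matching lower bound against all adaptive choices of arms.

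Ma et al. [7], and more recently Barak-Pelleg and Berend [8], obtain unusually fast estimation rates by letting a teacher discard observations. Liu and Zhu [9] let the teacher of a linear learner choose labels. Our teacher has neither power.

### 4.2. Linear Bandits and Greedy Learning

For an agent that must learn $\theta$, the minimax regret on the unit sphere or ball is of order $d\sqrt T$, up to logarithmic factors [10, 11]. Lai and Robbins [12] showed that greedy least squares can converge to a wrong decision in a control problem. Slivkins, Xu and Zuo [13] characterized greedy failure for finite reward structures. Cutkosky et al. [15] design linear bandit algorithms that are given a suggested action as input. Here the learner takes no advice and cannot be redesigned.

Our proofs use several classical tools. Lemma 2.3 follows Burkholder [16]. Fractional moments are a standard way to show stabilization by multiplicative noise [17]. The change of measure in Appendix B is a variant of Doob's $h$-transform [18].

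## 5. Summary and Discussion

We determined the order of the optimal regret for a knowledgeable teacher and a greedy least-squares teammate in Gaussian linear bandits with curved arm sets. For almost every initial estimate it is $T^{1/4}$, whether or not demonstrations carry a fixed cost. Under the mirror rule the total loss is almost surely finite, so the growth of its expectation comes from rare, long episodes of teaching.

The results also bear on the design of agents that may later be joined by better-informed ones. On the ball, a greedy agent can be taught to reach a rate that is unavailable to any agent with a robust $\sqrt T$ guarantee.

Several questions remain. We have not optimized the constants, and those of Algorithm 1 are likely far too large for practical use. We do not know whether a rule as simple as mirroring works when $V_0$ is arbitrary and hidden from the teacher. Non-Gaussian payoffs, boundaries of vanishing curvature, and several learners with separate records are also outside our theorems.

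## Appendix A. The Loss after Steering

We keep the notation of Theorem 2.5. Subscripts count rounds, and $T$ exceeds a large constant that does not depend on $W_0$.

**Lemma A.1.** *The expected loss incurred between release and round $T$ is at most $C$.*

*Proof.* The martingale $w_t-w_0$ is sub-Gaussian with variance proxy $2D^2t$. Except with probability $1/T$,
$$|w_t|\le h_0+\sqrt t\log T\qquad\text{for all }t\le T.\tag{7}$$
The exceptional event contributes at most $C$ to the regret.

Condition on a release at time $\tau\le T$. Then $h_0<T^{1/4}$, $\tau\ge\max(T^{1/5},h_0^{3/2})$, $A_\tau=0$ and $|M_\tau|\le\varepsilon$. Define
$$B=\Lambda_\tau^{-1},\qquad z=BS-(\mu+b)a,\qquad N=|z|+|a|.$$
The matrix $B$ is a principal block of $V_\tau^{-1}$, so $\|B\|\le\rho^{-2}h_*^{-3/2}\le1$. Stop the process when (7) first fails or $N>1/T$.

For a pull of $(\alpha,\delta)$, put $y=\delta-\alpha a$, $\zeta=\eta-\alpha b$ and $n'=n+\alpha^2$. Direct substitution gives
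$$S'=S+\frac n{n'}y\zeta,\quad\Lambda'=\Lambda+\frac n{n'}yy^\top,\quad a'=a+\frac{\alpha y}{n'},\quad b'=b+\frac{\alpha\zeta}{n'}.\tag{8}$$

We first show by induction that $n_t\ge ct$ and $\|\Lambda_t-\Lambda_\tau\|\le1$ up to the stop. Before the stop, the first inequality and (7) give
$$|b_t|\le\beta_t:=C\left(h_0/t+(\log T)/\sqrt t\right)\le\min(1,\mu/2).$$
The second inequality, together with
$$e=BS-\Lambda^{-1}(\Lambda-\Lambda_\tau)BS,\tag{9}$$
gives $|e|\le CN$. By (1) and (G2), the next pull has $\alpha\ge1/2$ and $|y|\le C/T$, and it loses at most $C/T^2$. Summing in (8) gives $\|\Lambda-\Lambda_\tau\|\le C/T$, which completes the induction.

Using this last bound in (9) gives $e=BS+O(N/T)$. Hence $y=z/(\mu+b)+O(N/T)$. Now (8) yields
$$z'=\left(I+\frac{\zeta B}{\mu+b}\right)z+O\left(\frac{(1+|\eta|)N}t\right),\qquad a'=a+O(N/t).\tag{10}$$

Set $p=7/8$. For every real $v$,
$$|1+v|^p\le1+pv-\tfrac12p(1-p)v^2+C|v|^3.$$
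For sufficiently small $\nu\ge0$, it follows that
$$\mathbb E|1+\nu\zeta|^p\le1+C\nu|b|-c\nu^2\le1+Cb^2.$$
If $h_*$ is large, this applies to every eigenvalue $\nu$ of $B/(\mu+b)$.

Write $z$ in an orthonormal eigenbasis of $B$, and put $\Phi=\sum_i|z_i|^p+|a|^p\ge N^p$. By (10) and subadditivity of the $p$th power, before the stop we have
$$\mathbb E[\Phi_{t+1}\mid\text{history}]\le(1+C\beta_t^2+Ct^{-7/8})\Phi_t.$$
Moreover,
$$\sum_{t=\tau}^T(\beta_t^2+t^{-7/8})\le C(h_0^{1/2}+\log^3T+T^{1/8})\le CT^{1/8},$$
and $\Phi_\tau\le C\varepsilon^{7/8}$. By the maximal inequality for nonnegative supermartingales, the probability of stopping with $N>1/T$ by round $T$ is at most
$$CT\exp\left(CT^{1/8}-\tfrac78T^{1/5}\right)\le1/T.$$
This event also contributes at most $C$, and the unstopped rounds contribute at most $C/T$. $\square$

**Lemma A.2.** *If $K_*$ is large enough, the conditional expected loss from the start of fallback is at most $C\ell$.*

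*Proof.* Condition on the history at that moment. The constants below do not depend on $K_*\ge1$. The sweeps lose at most $C\ell$ and leave $\lambda_{\min}(V)\ge\rho^2\ell$. Index the states after the sweeps by $j=0,\dots,T$, and put
$$U=|M|^2+\operatorname{tr}G,\qquad Z=1+w^2/n.$$
By the choice of $\ell$, we have $\mathbb EU_0^2\le C\ell^2$. By (1), $|S|^2\le2ZU$.

Let $\sigma$ be the first $j$ with $Z_j>\ell^{1/4}$ or $U_j>\ell^{17/10}$, capped at $T$. Before $\sigma$, we have $b^2\le C\ell^{-3/4}$ and $|S|^2/\lambda_{\min}(V)^2\le C\ell^{-1/20}$. Thus (2) applies. The learner has $\alpha\ge1/2$ and $|\delta|^2\le CZU/\ell^2$, and it loses at most $\mu|\delta|^2$.

In particular, $n_j\ge c(\ell+j)$ for $j\le\sigma$. For these $j$,
$$Z_j\le\bar Z_j:=1+Cw_j^2/(\ell+j).$$
At the start of fallback $w^2\le\ell$, and the later change in $w$ is sub-Gaussian with variance proxy $C(\ell+j)$. Hence $\mathbb E\exp(c\bar Z_j)\le C$ for every $j$.

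One pull gives $U'=U+2(M\cdot\delta)\eta+|\delta|^2(1+\eta^2)$. Before $\sigma$, therefore,
$$\mathbb E[U'^2\mid\text{history}]\le(U+4|\delta|^2)^2\le U^2\exp(C_2Z/\ell^2).$$
With $\Sigma=C_2\ell^{-2}\sum_{j<\sigma}Z_j$, this implies $\mathbb E[U_\sigma^2\exp(-\Sigma)]\le C\ell^2$.

Since $\ell^2\ge K_*^2T$, Jensen's inequality gives, for large $K_*$,
$$\mathbb E\exp(3\Sigma)\le\max_j\mathbb E\exp(3C_2\bar Z_j/K_*^2)\le C.$$
Hölder's inequality now yields $\mathbb EU_\sigma^{3/2}\le C\ell^{3/2}$.

The loss up to $\sigma$ is at most $\mu U_\sigma$, whose expectation is at most $C\ell$. Also
$$\mathbb P(\sigma<T)\le C\ell^{-21/20}+CT\exp(-c\ell^{1/4})\le C/\ell.$$
The remaining rounds contribute at most $CT/\ell\le C\ell$. $\square$

## Appendix B. Proof of Theorem 3.1

In this appendix, subscripts count individual pulls, $s=0,\dots,2T$. A pull of $\mathrm{Arm}_*$ is recorded as $(\alpha,\delta)=(0,0)$. We condition on any private randomness of the teacher and write $\mathcal F_s$ for the history. Put
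$$r_s=|M_s|,\qquad Q_s=1+\|G_0\|+\sum_{i\le s}|\delta_i|^2,\qquad U_s=\max\left(Q_s,\ \max_{i\le s}r_i^2\right).$$
Almost surely $r_s>0$, and $\|\Lambda_s\|\le\|G_s\|\le Q_s$. By (G1),
$$\mathbb Er_{2T}^2=m^2+\mathbb E\sum_{s\le2T}|\delta_s|^2\le m^2+CR_T.\tag{11}$$

Define a probability measure $\mathbb P^*$ by
$$\frac{d\mathbb P^*}{d\mathbb P}=\prod_{s=1}^{2T}\frac{r_s}{\mathbb E[r_s\mid\mathcal F_{s-1}]}.$$
Convexity and symmetry give $\mathbb E[r_s\mid\mathcal F_{s-1}]\ge\max(r_{s-1},|\delta_s|\,\mathbb E|\eta|)$. This has three consequences:

- each factor in the density is at most $1+2|\eta_s|$;
- $1/r_s$ is a $\mathbb P^*$-supermartingale;
- for $s\le t$ and $H\in\mathcal F_t$,
$$\mathbb P^*(H\mid\mathcal F_s)\le\mathbb E[\mathbf 1_H\,r_t/r_s\mid\mathcal F_s].\tag{12}$$

We first show that, under $\mathbb P^*$, $r$ is unlikely to be small once $U$ is large.

**Lemma B.1.** *For $q>0$ and $0<\omega<1$,*
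$$\mathbb P^*\left(U_s\ge q\text{ and }r_s\le\omega\sqrt q\text{ for some }s\le2T\right)\le C\omega^{2/3}.$$

*Proof.* Let $y=\omega^{1/3}\sqrt q$.

**Case 1: $y<1$.** The maximal inequality for $1/r$ bounds the probability by $\omega\sqrt q/m\le\Gamma\omega^{2/3}$.

**Case 2: $y\ge1$.** Let $\sigma$ be the first time that $r>y$, capped at $2T$. After exceeding $y$, the process falls to $\omega\sqrt q$ with probability at most $\omega\sqrt q/y=\omega^{2/3}$. Since $y^2<q$, the event can otherwise occur only if $Q_\sigma\ge q$. By Markov's inequality, it suffices to prove $\mathbb E^*Q_\sigma\le Cy^2$.

This is immediate if $\sigma=0$. Otherwise, note that weighting by $r_s$ can only increase the conditional mean of $r_s^2$. Thus
$$\mathbb E^*[r_s^2\mid\mathcal F_{s-1}]\ge r_{s-1}^2+|\delta_s|^2,$$
and so $\mathbb E^*\sum_{s\le\sigma}|\delta_s|^2\le\mathbb E^*r_\sigma^2$.

Choose an absolute constant $\beta$ with $\mathbb E[(1+2|\eta|)\eta^2\mathbf 1_{|\eta|>\beta}]\le1/4$. Pathwise,
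$$r_\sigma^2\le2y^2+2D^2\beta^2+2\sum_{s\le\sigma}|\delta_s|^2\eta_s^2\mathbf 1_{|\eta_s|>\beta}.$$
The last term has $\mathbb P^*$-expectation at most $\frac12\mathbb E^*\sum_{s\le\sigma}|\delta_s|^2$. Rearranging proves the required bound. $\square$

The next lemma says that $U$ is unlikely to fall far below $\sqrt t$ after a period of slow growth.

**Lemma B.2.** *Let $t\le2T$ be a power of two, let $q\ge1$, and put $\chi=q/\sqrt t$. Let $E$ be the event that*
$$U_t\le q\qquad\text{and}\qquad U_s\ge q(s/t)^{3/4}\ \text{ for every power of two }s<t.$$
*Then $\mathbb P^*(E)\le C\chi^{1/96}$.*

*Proof.* We may assume that $\chi$ is below a small constant. Let $K$ be the power of two with $\chi^{-1/4}/2<K\le\chi^{-1/4}$, and let $\ell=\lceil\chi t\rceil$. Then $K$ and $t$ are large, $K\le t^{1/8}$, $q\le\sqrt t$ and $\sqrt t\le\ell\le t/2$.

**Step 1: Removing exceptional histories.** For each power of two $s\le t/K$, apply Lemma B.1 with threshold $q(s/t)^{3/4}$ and $\omega=(s/t)^{1/16}$. The failure probabilities sum to at most $CK^{-1/24}$. It therefore suffices to bound the part $E'$ of $E$ on which
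$$r_i\ge\sqrt q\,(s/t)^{7/16}\qquad\text{for all such }s\text{ and all }i\in[s,t].\tag{13}$$
On $E'$ we have $r_t\le\sqrt q$. By (12), for each such $s$ and every $H\in\mathcal F_t$,
$$\mathbb P^*(E'\cap H)\le(t/s)^{7/16}\,\mathbb E^*\big[\mathbb P(H\mid\mathcal F_s)\big].\tag{14}$$

Let $O$ be the event that $|w_j-w_i|>\sqrt{K\ell}$ for some $i,j\in[t/K,t]$ with $|i-j|\le\ell$. Cover this range by $O(K^4)$ windows of length at most $2\ell$, so that every such pair lies in one window. The exponential maximal inequality gives $\mathbb P(O\mid\mathcal F_{t/K})\le CK^4\exp(-cK)$. By (14),
$$\mathbb P^*(E'\cap O)\le CK^5\exp(-cK).$$

The learner always pulls a boundary point, so its arms have $\alpha^2+|\delta|^2\ge\rho^2$. On $E$, this gives $n_j-n_i\ge\rho^2\lfloor(j-i)/2\rfloor-q$ for $i\le j\le t$. In particular,
$$n_{t/K}\ge ct/K,\qquad n_{t/2}-n_{t/K}\ge ct.\tag{15}$$

**Step 2: There is no late sign change.** Say that $w$ changes sign at $i$ if $w_iw_{i+1}\le0$. We claim that on $E'\setminus O$ there is no sign change with $t/K\le i<t/2$.

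Suppose that there is one. Then $|w_j|\le2\sqrt{K\ell}$ throughout $[i,i+\ell]$. At least $\ell/3$ of the next $\ell$ pulls belong to the learner, and $Q_t\le q$. One of them, say pull $j+1$, therefore has
$$|\delta_{j+1}|^2\le3q/\ell\le3/\sqrt t.$$
By (1) and (15),
$$|a_j|\le C\sqrt{Kq/t},\qquad|b_j|\le CK\sqrt{K\ell}/t.$$
Both bounds tend to zero with $\chi$. Hence $\hat\theta_j$ satisfies the hypothesis of (G3), and $|\hat\theta_j|\le2\mu+2|e_j|$. Since $\delta_{j+1}$ is small, (G3) gives $|e_j|\le C\sqrt{q/\ell}$.

Now use $M=\Lambda e+aw$:
$$r_j\le Cq\sqrt{q/\ell}+C\sqrt{Kq/t}\,\sqrt{K\ell}\le C\sqrt q\,K\sqrt\chi\le C\sqrt q/K.$$
For large $K$, this contradicts (13) with $s=t/K$.

**Step 3: Long stretches of constant sign are unlikely.** For a power of two $s$ with $2s\le t/K$, let $H_s$ be the event that all of the following hold:

- $w$ changes sign at some $i\in[s,2s)$, or $s=1$;
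- $w$ has no sign change in $[2s,t/2)$;
- $n_{t/2}-n_{2s}\ge ct$, with the constant from (15).

By Step 2 and (15), these events cover $E'\setminus O$. To see this, consider the last sign change in $[1,t/2)$, and take $s=1$ if there is none.

Condition on $\mathcal F_{2s}$ under $\mathbb P$, and stop $w$ when it first reaches or crosses zero. The mean excess of a centered Gaussian over a nonnegative threshold is at most its standard deviation. So the expected overshoot is at most $D$, and the stopped martingale has expected absolute value at most $|w_{2s}|+2D$. Its accumulated conditional variance is the increase in $n$. By Lemma 2.3, the last two conditions defining $H_s$ hold with conditional probability at most
$$C(1+|w_{2s}|)/\sqrt t.$$

If $w$ changes sign in $[s,2s)$, then $|w_{2s}|$ is at most the range of $w$ on $[s,2s]$. By Doob's inequality, that range has conditional expectation at most $C\sqrt s$. Thus $\mathbb P(H_s\mid\mathcal F_s)\le C\sqrt{s/t}$ for $s>1$. For $s=1$ the bound is $C(1+|w_1|)/\sqrt t$, and $\mathbb E^*|w_1|\le C$. In both cases, (14) gives
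$$\mathbb P^*(E'\cap H_s)\le C(s/t)^{1/16}.$$
These bounds sum to at most $CK^{-1/16}$. Together with Step 1, they show that $\mathbb P^*(E)\le CK^{-1/24}\le C\chi^{1/96}$. $\square$

*Proof of Theorem 3.1.* Let $T'$ be the power of two in $(T,2T]$. For a small constant $\epsilon$, put
$$\phi(t)=\epsilon\sqrt{T'}\,(t/T')^{3/4}.$$
If $U_{T'}<\phi(T')$, consider the first power of two $t$ with $U_t<\phi(t)$. Then $q=\phi(t)>1$, and the event of Lemma B.2 occurs with $\chi=\epsilon(t/T')^{1/4}$. Summing over the possible values of $t$,
$$\mathbb P^*\left(U_{T'}<\epsilon\sqrt{T'}\right)\le C\epsilon^{1/96}\sum_{k\ge0}2^{-k/384}.$$
Fix $\epsilon$ so that this is at most $1/4$.

Now apply Lemma B.1 with $q=\epsilon\sqrt{T'}$ and a small constant $\omega$. It gives a constant $c_1>0$ for which $\mathbb P^*(r_{2T}\ge c_1T^{1/4})\ge1/2$. By (12),
$$\frac12\le\frac1m\,\mathbb E\left[r_{2T}\mathbf 1\{r_{2T}\ge c_1T^{1/4}\}\right]\le\frac{\mathbb Er_{2T}^2}{c_1mT^{1/4}}.$$
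Combining this with (11) proves the stated inequality.

The only constants used were $\mu$, $\Gamma$, $\rho$, $D$ and those of (G1) and (G3). On the unit ball, the bound is therefore uniform in $d$. $\square$

## References

[1] P. Stone, G. A. Kaminka, S. Kraus, J. S. Rosenschein, N. Agmon, Teaching and leading an ad hoc teammate: Collaboration without pre-coordination, Artificial Intelligence 203 (2013) 35–65.

[2] P. Stone, S. Kraus, To teach or not to teach? Decision making under uncertainty in ad hoc teams, in: AAMAS, 2010.

[3] S. Barrett, P. Stone, Ad hoc teamwork modeled with multi-armed bandits: An extension to discounted infinite rewards, in: AAMAS Adaptive Learning Agents Workshop, 2011.

[4] R. I. Brafman, M. Tennenholtz, On partially controlled multi-agent systems, Journal of Artificial Intelligence Research 4 (1996) 477–507.

[5] L. Chan, D. Hadfield-Menell, S. Srinivasa, A. Dragan, The assistive multi-armed bandit, arXiv:1901.08654, 2019.

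[6] T. J. Walsh, S. Goschin, Dynamic teaching in sequential decision making environments, in: UAI, 2012. arXiv:1210.4918.

[7] Y. Ma, R. Nowak, P. Rigollet, X. Zhang, X. Zhu, Teacher improves learning by selecting a training subset, in: AISTATS, 2018. arXiv:1802.08946.

[8] D. Barak-Pelleg, D. Berend, Power and limits of subset selection in statistical estimation, arXiv:2607.03391, 2026.

[9] J. Liu, X. Zhu, The teaching dimension of linear learners, Journal of Machine Learning Research 17 (2016).

[10] P. Rusmevichientong, J. N. Tsitsiklis, Linearly parameterized bandits, Mathematics of Operations Research 35 (2010) 395–411.

[11] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári, Improved algorithms for linear stochastic bandits, in: NIPS, 2011.

[12] T. L. Lai, H. Robbins, Iterated least squares in multiperiod control, Advances in Applied Mathematics 3 (1982) 50–73.

[13] A. Slivkins, Y. Xu, S. Zuo, Greedy algorithm for structured bandits: A sharp characterization of asymptotic success / failure, arXiv:2503.04010, 2025.

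[14] T. Lattimore, The Pareto regret frontier for bandits, in: NIPS, 2015.

[15] A. Cutkosky, C. Dann, A. Das, Q. Zhang, Leveraging initial hints for free in stochastic linear bandits, arXiv:2203.04274, 2022.

[16] D. L. Burkholder, Martingale transforms, Annals of Mathematical Statistics 37 (1966) 1494–1504.

[17] R. Khasminskii, Stochastic Stability of Differential Equations, 2nd ed., Springer, 2012.

[18] J. L. Doob, Conditional Brownian motion and the boundary limits of harmonic functions, Bulletin de la Société Mathématique de France 85 (1957) 431–458.
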